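\documentclass[letterpaper]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\mech}{\mathbf{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pmin}{p_{\min}}

\title{How Much Does the Winner Reveal?\\ A Short Proof of the Exact Privacy Dichotomy for Voting Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Announcing the winner of an election leaks some information about every ballot. Liu, Lu, Xia and Zikas measured this leakage by {\em exact distributional differential privacy} and proved a dichotomy for a large class of generalized scoring rules. With $n$ voters, the leakage is $\Theta(1/\sqrt n)$ under uniform votes and exponentially small under stable distributions. We give a one-page proof of their full theorem. It writes the leakage as a covariance between the outcome and two vote counts. Both upper bounds follow at once, and the lower bound follows by swapping the two counts and applying the ordinary central limit theorem. The probability of a tie is never estimated. The same proof covers single transferable vote, which Liu et al.\ left open.
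\end{abstract}

\section{INTRODUCTION}

A secret ballot does not keep a vote entirely secret. An observer who learns that candidate $a$ has won should think it slightly more likely than before that any given voter supported $a$. Differential privacy [Dwork, 2006] limits such inferences by adding noise, but the result of a public election cannot be perturbed. A voter's only protection is then the observer's uncertainty about everyone else. {\em Distributional differential privacy (DDP)} [Bassily et al., 2013] makes this protection precise.

Liu et al.\ [2020] applied DDP to deterministic voting rules. For a rule $\mech$ and i.i.d.\ votes $\vec X=(X_1,\dots,X_n)$, they studied the least $\delta$ such that
\[
\Pr(\mech(\vec X)\in\setS\mid X_i=x)\le \Pr(\mech(\vec X)\in\setS\mid X_i=x')+\delta
\]
for all voters $i$, votes $x,x'$ and sets $\setS$ of outcomes. Their main theorem identifies two regimes, $\delta=\Theta(1/\sqrt n)$ and $\delta=\exp(-\Omega(n))$.

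Their proof is long, because it locates the profiles at which one voter is pivotal and adds up their probabilities. These profiles form a thin set. Its probability is no larger than the error term of the central limit theorem, so one needs both the geometry of the set and estimates for individual points in it. This leads to the question of this paper.

\begin{center}
{\em Can exact privacy be determined without counting pivotal profiles?}
\end{center}

\subsection{OUR CONTRIBUTIONS}

\noindent{\bf Main Message 1: The whole dichotomy follows from one covariance identity and one swap.}

\medskip
\noindent We reprove the following result, which is Theorem~3 of Liu et al.\ [2020], under its original hypotheses.

\medskip
\noindent{\bf Theorem~\ref{thm:main} (Dichotomy of Exact DDP, Informal).} {\em Consider a generalized scoring rule with monotonicity, local stability and canceling-out, and a finite set $\Delta$ of vote distributions. The least $\delta$ is $\Theta(1/\sqrt n)$ when the uniform distribution belongs to $\Delta$, and $\exp(-\Omega(n))$ when no member of $\Delta$ is unstable.}

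\medskip
The identity says that, under uniform votes, the effect of changing one vote from $W$ to $V$ on the chance that $a$ wins is
\[
\frac{m!}{n}\,\Ex\big[\ind\{a\text{ wins}\}\,(H_V-H_W)\big].
\]
Here $m$ is the number of candidates and $H_V,H_W$ count the two kinds of votes. Since $H_V-H_W$ has standard deviation of order $\sqrt n$, the effect is $O(1/\sqrt n)$. For the lower bound we pair each profile with the one in which $V$ and $W$ are exchanged. By monotonicity, no pair contributes a negative amount. It then suffices to find pairs of {\em constant} total probability that contribute $\Omega(\sqrt n)$ each, and the central limit theorem is accurate enough for that.

\medskip
\noindent{\bf Main Message 2: Monotonicity is needed for only one pair of rankings.}

\medskip
\noindent Single transferable vote (STV) is not monotone, and Liu et al.\ suggested the rate $\Theta(1/\sqrt n)$ for it on numerical evidence. STV is, however, monotone under exchanging the last two candidates on a ballot. Our proof therefore confirms their suggestion (Corollary~\ref{cor:stv}).

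\subsection{RELATED WORK}

The closest work is Liu et al.\ [2020], whose proof is the only earlier proof of the theorem that we know. It represents the rule by hyperplanes and normalizes them to pass through the uniform profile. It then cuts the winning regions into {\em trails}, locates the ends of the trails, and estimates their probabilities with Stirling's formula and a Gaussian density bound.

Generalized scoring rules were introduced by Xia and Conitzer [2008] to study coalitional manipulation. Mossel et al.\ [2013] analyzed them for coalitions of size $c\sqrt n$. Xia [2021; 2023] obtained tight rates for ties and for voter influence, including under STV, from general theorems on the probability that a random histogram lies in or near polyhedra with integer coefficient matrices. Those theorems also cover votes that are not identically distributed, but applying them here would only move the estimates for thin sets into a citation. Moreover, without monotonicity a lower bound on the probability of being pivotal is not by itself a lower bound on $\delta$, because changes of winner in opposite directions can cancel.

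The identity in Lemma~\ref{lem:cov} is known. In the shuffle model of privacy it is the fact that a likelihood ratio is linear in the histogram [Balle et al., 2019; Girgis et al., 2021]; Shvets [2026, Lemma~4.1] gives a convenient statement. For two equally likely votes and a monotone rule, it is the equality of influences and degree-one Fourier coefficients [O'Donnell, 2014, Chapter~2]. Upper bounds of order $1/\sqrt n$ on the average effect of a player appear in Al-Najjar and Smorodinsky [2000]; see also Gradwohl et al.\ [2009].

\subsection{DISCUSSIONS}

\noindent{\bf Borrowed ideas.} Besides Lemma~\ref{lem:cov} and the standard second-moment bound that follows from it, we use two ideas of Liu et al. One is to treat the stable case by concentration, where they follow Xia and Conitzer [2008]. The other is to magnify the locally stable neighborhood by $\sqrt n$, pad it with copies of all rankings, and reach it by the central limit theorem. Our swap is a symmetrization of the kind used to prove Chebyshev's sum inequality.

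\medskip
\noindent{\bf Technical contribution.} What is new is the combination of the identity and the swap in the lower bound, which is the hard part of the theorem. It removes the need for hyperplanes, trails, pivotal profiles and Stirling's formula. The only limit theorem left is one that the original proof also uses.

\medskip
\noindent{\bf Generality.} We use only two features of generalized scoring rules: the winner depends only on the histogram, and it does not change when the histogram is rescaled. The winning regions need not be polyhedral.

\section{PRELIMINARIES}

Let $\C$ be a set of $m\ge2$ candidates and let $\U$ be the set of the $l=m!$ rankings of $\C$. The {\em histogram} of a profile $\vec X\in\U^n$ is the vector $H\in\mathbb Z_{\ge0}^{\U}$ with $H_x=\sum_i\ind\{X_i=x\}$. All our voting rules depend only on the histogram, so we write $\mech(H)\in\C$ for the winner. We write $e_x$ for the unit vector of a ranking $x$, and $\one$ for the all-ones vector. The set of distributions on $\U$ with full support is $\Pi(\U)$. Asymptotic notation refers to $n\to\infty$, with the rule and the distributions fixed.

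We use two textbook facts about votes drawn i.i.d.\ from a distribution $\pi$.
\begin{itemize}
\item {\em Hoeffding's inequality} [Hoeffding, 1963]. For every $x\in\U$ and $\rho>0$, we have $\Pr(|H_x/n-\pi(x)|\ge\rho)\le 2e^{-2\rho^2n}$.
\item {\em The central limit theorem} [van der Vaart, 1998, Chapter~2]. If $\pi$ is uniform, then $(H-\frac nl\one)/\sqrt n$ converges in distribution to a centered Gaussian vector $Z$ with covariance $\frac1l(I-\frac1l\one\one^{\top})$. This matrix is a multiple of the orthogonal projection onto the hyperplane $\{z:\one\cdot z=0\}$, so that hyperplane is the support of $Z$. Recall that if $G_n$ converges to $G$ in distribution, then $\liminf_n\Pr(G_n\in B)\ge\Pr(G\in B)$ for every open set $B$.
\end{itemize}

\section{DISTRIBUTIONAL DIFFERENTIAL PRIVACY AS A COVARIANCE}

\begin{definition}[{DDP and exact DDP [Liu et al., 2020]}]
Let $\Delta\subseteq\Pi(\U)$ and $\epsilon,\delta\ge0$. A rule $\mech$ for $n$ voters is {\em $(\epsilon,\delta,\Delta)$-DDP} if, whenever the votes are i.i.d.\ from some $\pi\in\Delta$,
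\[
\Pr(\mech(H)\in\setS\mid X_i=x)\le e^{\epsilon}\Pr(\mech(H)\in\setS\mid X_i=x')+\delta
\]
for all $i\le n$, $x,x'\in\U$ and $\setS\subseteq\C$. The guarantee is {\em exact (eDDP)} if neither $\epsilon$ nor $\delta$ can be lowered without raising the other.
\end{definition}

Let $\Delta$ be finite. All voters play the same role, so $\mech$ is $(0,\delta_n,\Delta)$-eDDP for
\begin{equation}\label{eq:delta}
\delta_n=\max_{\pi\in\Delta,\ \setS\subseteq\C,\ x\ne x'}\Big(\Ex[F(H)\mid X_1=x]-\Ex[F(H)\mid X_1=x']\Big),
\qquad F(t)=\ind\{\mech(t)\in\setS\}.
\end{equation}

Our tool replaces conditioning on one vote with weighting by a count. We first show it on a small election.

\begin{example}[Three voters]
Three voters choose uniformly between $a$ and $b$, and the majority wins. Candidate $a$ wins with probability $3/4$ if the first voter chooses $a$, and $1/4$ otherwise, so the gap is $1/2$. Now weight each histogram by $\frac23(H_a-H_b)$. Candidate $a$ wins at $(3,0)$ and at $(2,1)$, which have probabilities $1/8$ and $3/8$. The weighted sum $\frac18\cdot2+\frac38\cdot\frac23$ is again $1/2$.
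\end{example}

\begin{lemma}[Covariance identity]\label{lem:cov}
Let the votes be i.i.d.\ from $\pi\in\Pi(\U)$. For every real function $F$ of the histogram and all $x,x'\in\U$,
\[
\Ex[F(H)\mid X_1=x]-\Ex[F(H)\mid X_1=x']=\Ex[F(H)\,T],
\qquad\text{where}\quad T=\frac{H_x}{n\pi(x)}-\frac{H_{x'}}{n\pi(x')}.
\]
\end{lemma}

\begin{proof}
By symmetry among the voters,
\[
\Ex[F(H)H_x]=\sum_{i=1}^n\Ex\big[F(H)\,\ind\{X_i=x\}\big]=n\pi(x)\,\Ex[F(H)\mid X_1=x].
\]
Divide by $n\pi(x)$ and subtract the corresponding equation for $x'$. \qed
\end{proof}

\section{EXACT PRIVACY OF GENERALIZED SCORING RULES}

We recall the class of rules and the hypotheses of Liu et al.\ [2020], and then state and prove their theorem.

\begin{definition}[{Generalized scoring rules [Xia and Conitzer, 2008]}]
A {\em generalized scoring rule (GSR)} assigns a vector $\mathbf f(x)\in\mathbb R^K$ to each ranking $x$. Its winner $\mech(t)$ at a histogram $t$ is a function of the weak order of the $K$ coordinates of $\sum_x t_x\mathbf f(x)$.
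\end{definition}

The same formula defines $\mech(t)$ for real weights $t\in\mathbb R^{\U}$, and it makes $\mech$ {\em homogeneous}: $\mech(\lambda t)=\mech(t)$ for all $\lambda>0$.

We say that a ranking $V$ {\em raises $a$ in} a ranking $W$ if $V$ results from moving $a$ upward in $W$, with the other candidates kept in the same order.

\begin{definition}[Three properties]\label{def:props}
\begin{itemize}
\item {\em Canceling-out:} $\mech(t+\one)=\mech(t)$ for every histogram $t$.
\item {\em Monotonicity:} if $a$ wins and one vote $W$ is replaced by a vote that raises $a$ in $W$, then $a$ still wins.
\item {\em Local stability:} there are a candidate $a$, a ranking $V$ that raises $a$ in a ranking $W$, a vector $t^*\in\mathbb R_{\ge0}^{\U}$ and $\gamma>0$ such that
\[
\mech(y)\ne a\quad\text{and}\quad\mech(y^+)=a
\qquad\text{for all }y\in\mathbb R_{\ge0}^{\U}\text{ with }\|y-t^*\|_\infty<\gamma.
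\]
Here $y^+=y+y_W(e_V-e_W)$ is the result of turning every $W$ vote into a $V$ vote.
\end{itemize}
\end{definition}

\begin{definition}[Unstable distributions]
A distribution $\pi$ is {\em unstable} for $\mech$ if for every $\eta>0$ there are $p,q\in\mathbb R^{\U}$ with $\|p\|_2=\|q\|_2<\eta$ and $\mech(\pi+p)\ne\mech(\pi+q)$.
\end{definition}

\begin{theorem}[{Dichotomy of Exact DDP for GSR [Liu et al., 2020]}]\label{thm:main}
Let $m\ge2$, let $\Delta\subseteq\Pi(\U)$ be finite, and let $\mech$ be a GSR with monotonicity, local stability and canceling-out. For every $n$, the rule $\mech$ is $(0,\delta_n,\Delta)$-eDDP, where
\begin{itemize}
\item $\delta_n=\Theta(1/\sqrt n)$ if the uniform distribution belongs to $\Delta$;
\item $\delta_n\le\exp(-\Omega(n))$ if no member of $\Delta$ is unstable.
\end{itemize}
\end{theorem}

\subsection{PROOF OF THEOREM~\ref{thm:main}}

Let $\pmin=\min_{\pi\in\Delta,\,x\in\U}\pi(x)>0$. By (\ref{eq:delta}) and Lemma~\ref{lem:cov}, $\delta_n$ is the maximum of $\Ex[F(H)T]$ over $\pi$, $\setS$ and $x\ne x'$.

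\medskip
\noindent{\bf The bound $O(1/\sqrt n)$.}
The variable $T$ is the average of the $n$ independent variables $\ind\{X_i=x\}/\pi(x)-\ind\{X_i=x'\}/\pi(x')$. Each has mean $0$ and variance $1/\pi(x)+1/\pi(x')$. Hence
\[
\Ex[F(H)T]\le\Ex|T|\le\sqrt{\Ex[T^2]}\le\sqrt{\frac{2}{n\pmin}}.
\]

\medskip
\noindent{\bf The bound $\exp(-\Omega(n))$.}
If $\pi$ is not unstable, then $\mech$ is constant on every sufficiently small sphere centered at $\pi$. Each such sphere contains a positive multiple of $\pi$, so by homogeneity the constant is $\mech(\pi)$. Thus there is $\rho>0$ such that $\mech(t)=\mech(\pi)$ whenever $\|t-\pi\|_\infty<\rho$. Since $\Delta$ is finite, one $\rho$ serves all its members. Now $F(H)=F(H/n)$, $\Ex T=0$ and $|T|\le1/\pmin$, so Hoeffding's inequality gives
\[
\Ex[F(H)T]=\Ex\big[(F(H/n)-F(\pi))\,T\big]\le\frac{\Pr(\|H/n-\pi\|_\infty\ge\rho)}{\pmin}\le\frac{2l}{\pmin}\,e^{-2\rho^2n}.
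\]

\medskip
\noindent{\bf The bound $\Omega(1/\sqrt n)$.}
Let $\pi$ be uniform, take $a,V,W$ from local stability, and put $F(t)=\ind\{\mech(t)=a\}$. By monotonicity,
\begin{equation}\label{eq:mono}
\text{replacing $W$ votes by $V$ votes in a histogram never decreases $F$.}
\end{equation}

\smallskip
\noindent{\em Step 1: swap the two counts.}
Let $\bar H$ be $H$ with its $V$ and $W$ coordinates exchanged. It has the same distribution as $H$, so Lemma~\ref{lem:cov} yields
\begin{equation}\label{eq:swap}
\delta_n\ \ge\ \frac ln\,\Ex\big[F(H)(H_V-H_W)\big]\ =\ \frac{l}{2n}\,\Ex\big[(F(H)-F(\bar H))(H_V-H_W)\big].
\end{equation}
By (\ref{eq:mono}), the product in the last expectation is never negative. It remains to show that it exceeds $\sqrt n$ with probability bounded away from zero.

\smallskip
\noindent{\em Step 2: an event on which the product is large.}
Intersect the neighborhood given by local stability with the open positive orthant, and scale it down. By homogeneity we obtain a nonempty open set $B\subseteq(0,1)^{\U}$ such that $F(y)=0$ and $F(y^+)=1$ for all $y\in B$. Let $s$ be the coordinate sum of some point of $B$, and put
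\[
j=\lceil\sqrt n\,\rceil,\qquad k=\Big\lfloor\frac{n-js}{l}\Big\rfloor,\qquad Y=H-k\one-j(e_V-e_W).
\]
Take $n$ large enough that $k\ge0$, and suppose that $Y/j\in B$. Then $Y$ is a histogram with all entries strictly between $0$ and $j$, so
\[
H_W=k+Y_W-j<k\qquad\text{and}\qquad H_V=k+Y_V+j>k+j.
\]
Homogeneity and canceling-out give $F(Y^++k\one)=1$ and $F(Y+k\one)=0$. These two histograms, $H$ and $\bar H$ all have $n$ votes, and all four agree outside the coordinates $V$ and $W$. We can therefore compare them by (\ref{eq:mono}).
\begin{itemize}
\item $H$ has fewer than $k$ votes $W$, while $Y^++k\one$ has exactly $k$. Hence $F(H)=1$.
\item $\bar H$ has fewer than $k$ votes $V$, while $Y+k\one$ has more than $k$. Hence $F(\bar H)=0$.
\end{itemize}
So the product in (\ref{eq:swap}) equals $H_V-H_W>\sqrt n$ whenever $Y/j\in B$, and
\[
\delta_n\ge\frac{l}{2\sqrt n}\,\Pr(Y/j\in B).
\]

\smallskip
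\noindent{\em Step 3: the event has constant probability.}
We have $j/\sqrt n\to1$ and $(n/l-k)/j\to s/l$. By the central limit theorem,
\[
\frac Yj=\frac{H-\frac nl\one}{j}+\frac{n/l-k}{j}\,\one-e_V+e_W
\quad\text{converges in distribution to}\quad
G=Z+\frac sl\one-e_V+e_W.
\]
The support of $G$ is the hyperplane $\{y:\one\cdot y=s\}$, which meets the open set $B$ by the choice of $s$. Hence $\liminf_n\Pr(Y/j\in B)\ge\Pr(G\in B)>0$. This completes the proof of Theorem~\ref{thm:main}. \qed

\paragraph{Remark.} Two conventions in the statement deserve comment. Both agree with the original proof, and both are necessary. To see this, consider rules that elect $a$ if a strict majority prefers $a$ to $b$ and a side condition holds, and elect $b$ otherwise. With either side condition below, the rule is a monotone GSR with canceling-out.
\begin{itemize}
\item Local stability concerns neighbors with real weights. If the side condition is that $c$ and $d$ are tied head to head, then $\delta_n=0$ for all odd $n$. Yet this rule would be locally stable, with $\gamma<1$, if only integer neighbors counted.
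\item The lower bound concerns large $n$, whereas our two upper bounds hold for every $n$. If the side condition is that the absolute margin between $c$ and $d$ exceeds that between $d$ and $e$, then the rule is locally stable but $\delta_1=0$.
\end{itemize}

\subsection{AN APPLICATION: SINGLE TRANSFERABLE VOTE}

In each round of STV, every vote counts for its highest-ranked remaining candidate, and a candidate with the lowest tally is eliminated. Ties are broken by a fixed order on $\C$, and the last remaining candidate wins.

\begin{corollary}\label{cor:stv}
Both conclusions of Theorem~\ref{thm:main} hold for STV, for every $m\ge2$.
\end{corollary}

\begin{proof}
The proof above used only homogeneity, canceling-out, local stability, and property (\ref{eq:mono}) for the same $a,V,W$ as in local stability. STV is homogeneous. It satisfies canceling-out because adding $\one$ increases all tallies in a round equally. Fix two candidates $a,b$ and an order of the others, and let
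\[
W=[\text{others}\succ b\succ a],\qquad V=[\text{others}\succ a\succ b].
\]
These two votes count for the same candidate in every round, except in a final round between $a$ and $b$. There, replacing $W$ by $V$ helps $a$. This proves (\ref{eq:mono}).

For local stability, take $t^*=e_W$ if $m=2$. If $m\ge3$, let $t^*$ consist of two votes with $a$ first, two votes with $b$ first, and one vote $W$. In both $t^*$ and $(t^*)^+$, as long as $a$ and $b$ remain, each has a tally of at least $2$ and every other candidate has at most $1$. So $a$ and $b$ reach the final round. It is won $3$ to $2$ by $b$ in $t^*$, and $3$ to $2$ by $a$ in $(t^*)^+$. All these comparisons are strict, so they persist for $y$ and $y^+$ when $y$ is close to $t^*$. \qed
\end{proof}

\section{SUMMARY AND FUTURE WORK}

For a rule that depends only on the histogram, exact DDP at $\epsilon=0$ is the largest covariance between an outcome event and a normalized difference of two vote counts. This gives a short proof of the dichotomy of Liu et al.\ and extends it to STV. The identity relies on the symmetry among voters, and it would be interesting to find an equally short argument for independent votes with different distributions. Another direction is to evaluate the limiting covariances for particular rules, so that rules can be ranked by their leading constants rather than by fitted curves.

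\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}

\item {[Al-Najjar and Smorodinsky, 2000]} Nabil I. Al-Najjar and Rann Smorodinsky. Pivotal players and the characterization of influence. {\em Journal of Economic Theory}, 92(2):318--342, 2000.

\item {[Balle et al., 2019]} Borja Balle, James Bell, Adri\`a Gasc\'on, and Kobbi Nissim. The privacy blanket of the shuffle model. {\em CRYPTO}, 2019. arXiv:1903.02837.

\item {[Bassily et al., 2013]} Raef Bassily, Adam Groce, Jonathan Katz, and Adam Smith. Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. {\em FOCS}, 2013.

\item {[Dwork, 2006]} Cynthia Dwork. Differential privacy. {\em ICALP}, 2006.

\item {[Girgis et al., 2021]} Antonious M. Girgis, Deepesh Data, Suhas Diggavi, Ananda Theertha Suresh, and Peter Kairouz. On the R\'enyi differential privacy of the shuffle model. {\em CCS}, 2021.

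\item {[Gradwohl et al., 2009]} Ronen Gradwohl, Omer Reingold, Ariel Yadin, and Amir Yehudayoff. Players' effects under limited independence. {\em Mathematics of Operations Research}, 34(4):971--980, 2009.

\item {[Hoeffding, 1963]} Wassily Hoeffding. Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, 58(301):13--30, 1963.

\item {[Liu et al., 2020]} Ao Liu, Yun Lu, Lirong Xia, and Vassilis Zikas. How private are commonly-used voting rules? {\em UAI}, PMLR 124:629--638, 2020. arXiv:1805.05750.

\item {[Mossel et al., 2013]} Elchanan Mossel, Ariel D. Procaccia, and Mikl\'os Z. R\'acz. A smooth transition from powerlessness to absolute power. {\em Journal of Artificial Intelligence Research}, 48:923--951, 2013.

\item {[O'Donnell, 2014]} Ryan O'Donnell. {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.

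\item {[Shvets, 2026]} Alex Shvets. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029, 2026.

\item {[van der Vaart, 1998]} Aad W. van der Vaart. {\em Asymptotic Statistics}. Cambridge University Press, 1998.

\item {[Xia, 2021]} Lirong Xia. How likely are large elections tied? {\em EC}, 2021. arXiv:2011.03791.

\item {[Xia, 2023]} Lirong Xia. The impact of a coalition: Assessing the likelihood of voter influence in large elections. {\em EC}, 2023. arXiv:2202.06411.

\item {[Xia and Conitzer, 2008]} Lirong Xia and Vincent Conitzer. Generalized scoring rules and the frequency of coalitional manipulability. {\em EC}, 2008.

\end{list}
}

\end{document}
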